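\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\STL}{\mathsf{STL}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\lF}{\mathbf{F}}
\newcommand{\lG}{\mathbf{G}}
\newcommand{\lU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pos}[1]{\langle #1\rangle}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}

\title{Passive learning of Signal Temporal Logic with linear predicates:\\ a quadratic bound or no computable bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that enumerates temporal formulas in order to separate positive from negative examples needs a size bound at which it may stop. Bordais and Neider obtained such a bound, valid for all fragments at once, for logics that take finitely many semantic values on each example. Dense-time logics lie outside the scope of their result.

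We settle the question for Signal Temporal Logic with linear predicates, evaluated in dense time on piecewise-linear signals of finite duration, when both the time bounds and the coefficients of the predicates are learned. For 52 of the 64 sets of Boolean and temporal operators, separability is decidable and formulas of quadratic size suffice. For the other 12, which include ``eventually and conjunction'', separability is undecidable and no computable size bound exists, even if the number of signals, their dimension and their number of pieces are bounded. For these 12 fragments, we give an explicit stopping criterion when a robustness margin is prescribed.
\end{abstract}

\section{Introduction}

Temporal specifications are hard to write, whereas recordings of good and bad behaviors are often easy to collect. In passive learning, one is given finitely many such recordings and looks for a formula that holds on the good ones and fails on the bad ones. The problem has been studied for Linear Temporal Logic ($\LTL$) \cite{NG18,RRFN22} and, for real-valued data, for Signal Temporal Logic ($\STL$) \cite{MN04,BVP16,MDP20}. Learners often restrict the operators, for instance by forbidding disjunction, so that a formula cannot simply list the examples. Many of them enumerate candidates by increasing size, and must then decide when to give up.

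Bordais and Neider \cite[Theorem 18]{BN25} answered this question for every logic whose formulas can be evaluated inductively with finitely many semantic values per example. In each fragment, the number of tuples of semantic values bounds the size of a smallest separating formula. Krogmeier and Madhusudan \cite{KM23} derive decidability from a related finiteness condition. The theorem of \cite{BN25} tolerates infinitely many operators, so it covers $\STL$ evaluated at finitely many sampling points. But $\STL$ is a dense-time logic, and a single signal already has infinitely many truth sets. One may hope that a sufficiently fine discretization, computed from the examples, restores a bound. We show that this is false, and we identify the fragments for which it fails.

Earlier work does not cover this question. Fragments of $\LTL$ on finite words are studied in \cite{MFL23}. Parameters of a \emph{given} $\STL$ template are identified in \cite{ADMN11}. Metric temporal formulas over Boolean observations are learned in \cite{RRF24,HKM26}. Undecidability is known for parametric $\LTL$ with exact time bounds \cite{AELP01}, but there the input describes infinitely many traces. We know of no earlier undecidability result for learning a standard temporal logic from finitely many finite traces.

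\textbf{Our contributions.} Section~\ref{sec:def} fixes the setting. Signals are continuous, piecewise linear and eventually constant. Predicates are linear inequalities whose coefficients are chosen by the learner. Our lower bound uses this freedom, and we do not claim it for predicates that compare a single coordinate with a threshold.

Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, which classifies all 64 sets of operators. Either there is a quadratic size bound, or separability is undecidable and there is no computable bound. That section also introduces a game for conjunctive formulas, on which our proofs rely.

Section~\ref{sec:upper} contains the upper bounds. Besides the quadratic bound, it gives a stopping criterion for the 12 undecidable fragments. If $r$ signals with Lipschitz constant $L$ and duration $T$ can be separated with margin $\varepsilon$, then they can be separated with margin $\varepsilon/2$ by a formula of size at most $3r(2+10LT/\varepsilon)^r$.

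Section~\ref{sec:lower} contains the lower bound. We build a sample on which a separating formula is forced to simulate a probabilistic automaton for an unbounded number of steps within one time unit.

Complete proofs are in the Appendix.

\section{Definitions}\label{sec:def}

Inequalities between vectors, strict or not, are coordinatewise. The all-ones vector is $\one$, and $\|\cdot\|$ is the maximum norm or the induced matrix norm.

\subsection{Signals and formulas}

\begin{definition}[Signal]
A \emph{signal} of dimension $m$ is a continuous function $w:\Rp\to\R^m$ such that $\Rp$ is divided into finitely many intervals, called \emph{pieces}, with $w$ affine on each piece and constant on the last. The endpoints of the pieces, and the values of $w$ there, are rational.
\end{definition}

\begin{definition}[$\STL$ syntax and semantics]
Formulas are given by the grammar
\[
\varphi ::= \ell\geq 0 \mid \ell>0 \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \lF_I\varphi \mid \lG_I\varphi \mid \varphi\,\lU_I\,\varphi .
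\]
Here $I=[a,b]$ with $0\leq a\leq b$, and $\ell:\R^m\to\R$ is affine. All constants are real algebraic numbers. We assume, by rescaling, that $\ell$ is \emph{normalized}: the absolute values of its linear coefficients sum to at most $1$. Boolean operators have their usual meaning, and:
\begin{align*}
w,t&\models \ell\geq 0 &&\text{iff}\quad \ell(w(t))\geq 0 \text{ (likewise for $>$)},\\
w,t&\models \lF_I\varphi &&\text{iff}\quad w,t'\models\varphi \text{ for some } t'\in t+I,\\
w,t&\models \lG_I\varphi &&\text{iff}\quad w,t'\models\varphi \text{ for all } t'\in t+I,\\
w,t&\models \varphi\,\lU_I\,\psi &&\text{iff}\quad \text{for some } t'\in t+I:\ w,t'\models\psi \text{ and } w,t''\models\varphi \text{ for all } t''\in[t,t'].
\end{align*}
We write $w\models\varphi$ for $w,0\models\varphi$. The \emph{size} of a formula is its number of distinct sub-formulas.
\end{definition}

The clause for $\lU$ is that of \cite{MN04}, and the size measure is that of \cite{BN25}. The constants $\top$ and $\bot$ are predicates. We will use the equivalences
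\begin{equation}\label{eq:until}
\lF_I\varphi\equiv\top\,\lU_I\,\varphi,\qquad \varphi\wedge\psi\equiv\varphi\,\lU_{[0,0]}\,\psi .
\end{equation}

\subsection{Fragments and separation}

For $O\subseteq\{\neg,\wedge,\vee,\lF,\lG,\lU\}$, the \emph{fragment} $\STL(O)$ consists of the formulas built from arbitrary predicates with the operators in $O$ and arbitrary intervals.

\begin{definition}[Sample, separating formula]
A \emph{sample} $\mathcal S=(\mathcal P,\mathcal N)$ consists of two finite sets of signals of one dimension. A formula \emph{separates} $\mathcal S$ if it is satisfied by every signal in $\mathcal P$ and by none in $\mathcal N$. The problem $\mathsf{PvLn}(O)$ asks whether a given sample is separated by some formula of $\STL(O)$.
\end{definition}

\begin{definition}[Margin]
For a formula $\varphi$ without negation and a number $\gamma$, let $\varphi^{\gamma}$ be obtained by replacing each $\ell$ by $\ell+\gamma$. We say that $\varphi$ separates $\mathcal S$ \emph{with margin} $\varepsilon>0$ if every signal in $\mathcal P$ satisfies $\varphi^{-\varepsilon}$ and no signal in $\mathcal N$ satisfies $\varphi^{\varepsilon}$.
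\end{definition}

This is the robustness of \cite{FP09}, expressed by tightening or relaxing the predicates.

We will use the following \emph{duality}. In a formula without $\neg$ and $\lU$, exchange $\wedge$ with $\vee$, exchange $\lF$ with $\lG$, and complement the predicates. The new formula separates $(\mathcal N,\mathcal P)$ if and only if the old one separates $(\mathcal P,\mathcal N)$. Sizes and margins are preserved.

\section{Main results}\label{sec:main}

\subsection{The classification}

\begin{definition}
A set of operators $O$ is \emph{wild} if
\[
\{\wedge,\lF\}\subseteq O\subseteq\{\wedge,\lF,\lG\},\quad\text{or}\quad
\{\lU\}\subseteq O\subseteq\{\wedge,\lF,\lG,\lU\},\quad\text{or}\quad
\{\vee,\lG\}\subseteq O\subseteq\{\vee,\lF,\lG\}.
\]
There are $2+8+2=12$ wild sets. The other $52$ sets are \emph{tame}.
\end{definition}

\begin{theorem}[Proof~\ref{app:main}]\label{thm:main}
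Let $O\subseteq\{\neg,\wedge,\vee,\lF,\lG,\lU\}$.
\begin{enumerate}
\item If $O$ is tame, then $\mathsf{PvLn}(O)$ is decidable. Every $\STL(O)$-separable sample with $n$ pieces in total has a separating $\STL(O)$-formula of size $\mathcal O(n^2)$.
\item If $O$ is wild, then $\mathsf{PvLn}(O)$ is undecidable. No computable function of the sample bounds the size of a smallest separating $\STL(O)$-formula. Both claims hold already for samples whose dimension and total number of pieces are at most some absolute constant.
\end{enumerate}
\end{theorem}

The first item comes from Proposition~\ref{prop:tame} and the second from Theorem~\ref{thm:lower}. Size bounds and decidability are linked because separability by a formula of a given size is a first-order property of the reals.

\subsection{A game for conjunctive formulas}\label{sec:game}

Fix positive signals $w_1,\dots,w_k$, a further finite set $\mathcal C$ of constant positive signals, identified with their values, and one negative signal $v$. A \emph{position} is a pair $(t,s)\in\Rp^k\times\Rp$, where $t_i$ is a time in $w_i$ and $s$ is a time in $v$. Its \emph{offset} is $x=t-s\one$, and we also denote the position by $\pos{x,s}$.

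Informally, Learner advances $t$ by a vector $d\geq0$, and Adversary answers by advancing $s$ by an amount between $\min_i d_i$ and $\max_i d_i$. Learner wins when a predicate separates the current values. This is a dense-time version of the comparison, by simulation, of a product of positive examples with a negative one; see \cite{FKR23} for discrete time. We formalize the two sides separately.

\begin{definition}[Winning position]
A position $(t,s)$ is \emph{winning} if there are $\gamma>0$ and $\varphi\in\STL(\{\wedge,\lF\})$, with rational constants and intervals of positive length, such that:
\begin{itemize}
\item $\varphi^{-\gamma}$ holds on every signal of $\mathcal C$, and on each $w_i$ at all times near $t_i$;
\item $\varphi^{\gamma}$ fails on $v$ at all times near $s$.
\end{itemize}
\end{definition}

Thus the set of winning positions is open in $\Rp^{k+1}$.

\begin{definition}[Simulation]
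A set $\mathcal I$ of positions is a \emph{simulation with slack} $\gamma\geq0$ if the following hold for every $(t,s)\in\mathcal I$.
\begin{itemize}
\item[(S1)] For every normalized affine $\ell$, the number $\ell(v(s))+\gamma$ is at least the minimum of $\ell$ on $\{w_1(t_1),\dots,w_k(t_k)\}\cup\mathcal C$.
\item[(S2)] For every $d\in\Rp^k$ there is a continuous map $\theta\mapsto s_\theta$ on $[0,1]$ such that $s_0=s$, $\min_i d_i\leq s_1-s\leq\max_i d_i$, and $(t+\theta d,s_\theta)\in\mathcal I$ for all $\theta$.
\end{itemize}
\end{definition}

\begin{lemma}[Proof~\ref{app:sim}]\label{lem:sim}
Let $(t,s)$ belong to a simulation with slack $\gamma$, and let $\varphi\in\STL(\{\wedge,\lF,\lG,\lU\})$. If $\varphi$ holds on every signal of $\mathcal C$ and $w_i,t_i\models\varphi$ for all $i$, then $v,s\models\varphi^\gamma$.
\end{lemma}

When Adversary is as slow as possible, no coordinate of the offset decreases. When she is as fast as possible, none increases. The next lemma says that Learner can prescribe a \emph{rise} $u^+$ and a \emph{fall} $u^-$ of the offset, and force at least one of them to be completed.

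\begin{lemma}[Proof~\ref{app:steer}]\label{lem:steer}
A position $\pos{x,s}$ is winning in each of the following cases.
\begin{enumerate}
\item (Waiting.) The position $\pos{x,s'}$ is winning for some $s'\geq s$.
\item (Steering.) There are $\tau>0$, $u^+\in\Rp^k$ and $u^-\in[0,\tau]^k$ such that $\pos{x+\lambda u^+-\mu u^-,\ s+\mu\tau}$ is winning for all $\lambda,\mu\in[0,1]$ with $\max(\lambda,\mu)=1$.
\end{enumerate}
\end{lemma}

\section{Upper bounds}\label{sec:upper}

\subsection{Tame fragments}

\begin{proposition}[Proof~\ref{app:tame}]\label{prop:tame}
If $O$ is tame, every $\STL(O)$-separable sample with $n$ pieces in total has a separating $\STL(O)$-formula of size $\mathcal O(n^2)$.
\end{proposition}

\begin{proof}[Proof sketch]
If both $\wedge$ and $\vee$ are expressible, the examples can be separated pair by pair. In $\STL(\{\wedge,\lG\})$ and its dual, distributivity flattens every formula. The remaining formulas are chains of unary operators. Only linearly many operators in a chain can erase an interval from a truth set or its complement, and the operators between two such events merge into one.
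\end{proof}

\subsection{Wild fragments with a margin}

\begin{theorem}[Proof~\ref{app:margin}]\label{thm:margin}
Let $O$ be wild and let $L,T,\varepsilon$ be positive rationals. Consider a sample of $r$ signals that are $L$-Lipschitz and constant after time $T$. If some $\STL(O)$-formula separates it with margin $\varepsilon$, then some $\STL(O)$-formula of size at most $3r(2+10LT/\varepsilon)^r$ separates it with margin $\varepsilon/2$.
\end{theorem}

An enumeration that passes this size without success may therefore stop and report that no formula has margin $\varepsilon$. The bound does not depend on the dimension.

\begin{proof}[Proof sketch]
Play the game on a time grid of mesh $\varepsilon/(10L)$. If Learner wins, we obtain a formula with at most two sub-formulas per grid position. Otherwise, Adversary follows her grid strategy in dense time with a lag of one step. This yields a simulation with slack $2\varepsilon$. The error does not grow with the nesting depth, since we round accumulated durations rather than individual ones, as in the digitization of \cite{HMP92}.
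\end{proof}

\section{Lower bound}\label{sec:lower}

We reduce from the emptiness problem for probabilistic automata.

\begin{theorem}[\cite{Paz71}; for fixed size \cite{BC03,Hir07}]\label{thm:pfa}
For some fixed dimension and some fixed finite alphabet, the following problem is undecidable. Given rational column-stochastic matrices $P_\sigma$, a rational probability vector $\iota$, a $0/1$ row vector $\phi$ and a rational $\kappa$, is there a word $\sigma_1\cdots\sigma_l$ with $\phi P_{\sigma_l}\cdots P_{\sigma_1}\iota>\kappa$?
\end{theorem}

\begin{theorem}[Proof~\ref{app:lower}]\label{thm:lower}
From an instance of this problem one can compute a sample with a single negative signal, of bounded dimension and with a bounded total number of pieces, such that:
\begin{enumerate}
\item if the answer is yes, the sample is separated with positive margin by a formula of $\STL(\{\wedge,\lF\})$ with rational constants and intervals of positive length;
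\item if the answer is no, the sample is not separated by any formula of $\STL(\{\wedge,\lF,\lG,\lU\})$.
\end{enumerate}
\end{theorem}

In particular, undecidability for $\{\wedge,\lF\}$ needs neither punctual intervals nor irrational constants.

\subsection{Traps}

\begin{definition}[Trap]
A \emph{trap} is a subset of $\R^k$ given by a non-empty finite system of strict rational inequalities $b\cdot x>b_0$, with $b\neq0$, subject to two conditions. Within each inequality, all non-zero coefficients have the same sign. For each variable, all its non-zero coefficients have the same sign.
\end{definition}

Any list of traps can be built into a sample, so that Adversary loses if the offset lies in the $j$-th trap when $s=2j-1$.

\begin{lemma}[Proof~\ref{app:traps}]\label{lem:traps}
Let $X_1,\dots,X_J\subseteq\R^k$ be traps and let $s_j=2j-1$. One can compute $w_1,\dots,w_k$, $\mathcal C$ and $v$, of dimension $k+J$, such that for every position $(t,s)=\pos{x,s}$:
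\begin{enumerate}
\item if $x\leq2\cdot\one$, and $x\in X_j$ and $s\leq s_j$ for some $j$, then the position is winning;
\item if for every $j$ we have $x\notin X_j$ or $t-s_j\one\notin X_j$, then $v(s)$ lies in the convex hull of $\{w_1(t_1),\dots,w_k(t_k)\}\cup\mathcal C$.
\end{enumerate}
The total number of pieces is bounded in terms of $k$ and the number of inequalities.
\end{lemma}

\subsection{The reduction}\label{sec:reduction}

We first normalize the instance. Put $M_\sigma=P_\sigma\oplus(1)$, $\pi=(\iota,-\kappa)$ and $f=(\phi,1)$. Add a \emph{neutral} letter whose matrix is the identity. Then multiply the matrices and $\pi$ by positive rationals so that $\|M_\sigma\|\leq1/7$ and $\|\pi\|\leq1/100$. The matrices and $f$ are non-negative. The answer is yes if and only if $fM_{\sigma_l}\cdots M_{\sigma_1}\pi>0$ for some word.

\textbf{Registers.} For each \emph{phase} $q\in\mathbb Z/3\mathbb Z$ we take a scalar variable $a_q$, and a vector of variables $y_q$ of the dimension of $\pi$. The offset has coordinates $x_1,x_2,x_3$, and two coordinates $x_\xi^+,x_\xi^-$ for each of these scalar variables $\xi$. We read the offset through the \emph{registers}
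\[
g=x_1,\qquad h=1-x_2,\qquad c=1+x_3,\qquad
\ov\xi=\ov\xi^{\,0}+400x^+_\xi,\qquad \un\xi=\un\xi^{0}-400x^-_\xi .
\]
At every position,
\begin{equation}\label{eq:time}
g=t_1-s\qquad\text{and}\qquad c\geq1-s .
\end{equation}
The intervals $[\un\xi,\ov\xi]$ form the \emph{box}, which is \emph{proper} if $\un\xi<\ov\xi$ for all $\xi$. A rise of the offset enlarges the box, and a fall shrinks it. The initial intervals $[\un\xi^0,\ov\xi^{\,0}]$ are
\[
a_0:\ [\tfrac1{25},\tfrac{1.01}{25}],\qquad
a_1,a_2:\ [\tfrac1{20},\tfrac{1.01}{20}],\qquad
y_0:\ [\pi,\tfrac1{10}\one],\qquad
y_1,y_2:\ [-\tfrac15\one,-\tfrac1{10}\one].
\]

\textbf{Guards and traps.} For a phase $q$ and a letter $\sigma$, the \emph{guard} $(q,\sigma)$ is the conjunction of
\begin{align}
h&>20\,\ov a_q, \tag{G1}\\
h+30\,\un a_{q+1}&>c, \tag{G2}\\
2\,\un a_p&>\ov a_q\quad\text{for both phases }p\neq q+1, \tag{G3}\\
M_\sigma\,\un y_q&>\ov y_{q+1}. \tag{G4}
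\end{align}
When these inequalities are written as $b\cdot x>b_0$, all coefficients of $b$ are non-positive. Hence a guard that holds keeps holding when $x$ decreases. The traps are
\begin{align*}
X_1&:\ g<0\text{ and the box is proper}, &
X_2&:\ g>h\text{ and }c<0,\\
X_3&:\ h<0\text{ and }f\un y_q>0\text{ for all }q, &
X_{q,\sigma}&:\ g>1\text{ and the guard }(q,\sigma)\text{ holds}.
\end{align*}
Each satisfies the two sign conditions. Number the $X_{q,\sigma}$ from $4$ onwards and apply Lemma~\ref{lem:traps}. The sample of Theorem~\ref{thm:lower} is $(\{w_1,\dots,w_k\}\cup\mathcal C,\{v\})$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Before time $1$, Adversary must keep $g\geq0$ while the box is proper, because of $X_1$. She must keep $g\leq h$ while a guard holds, because of $X_2$ and the $X_{q,\sigma}$. The first threat lets Learner enlarge the box, and the second lets him shrink it. By alternating them he moves the box through a run of the automaton, one letter per round, as (G4) permits. After an accepted word he enters $X_3$.

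Conversely, Adversary can be slow until $g=h$, then fast until $g=0$, and so on. Each fast stretch consumes $h$ time units. Conditions (G1)--(G3) ensure that afterwards only a guard of the next phase fits into the time left before $1$. So Learner cannot repeat or reverse a step, and (G4) makes the box record lower estimates of a true run. The time left shrinks geometrically, in the manner of the Zeno computations of \cite{AM98}.
\end{proof}

\section{Conclusion and future work}

For $\STL$ with linear predicates in dense time, an exact stopping criterion exists for the 52 tame sets of operators and for no other. The uniform guarantee of \cite{BN25} therefore has no dense-time counterpart for this logic. For the wild fragments, Theorem~\ref{thm:margin} provides a substitute once a margin is prescribed.

Our reduction uses predicates that combine many coordinates. We leave open whether $\mathsf{PvLn}(\{\wedge,\lF\})$ is decidable when each predicate is a threshold on one coordinate, or when the signals are Boolean.

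\appendix

\section{Proofs on the game}

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\begin{proof}
We use induction on $\varphi$, for all positions of the simulation at once. On a constant signal, a formula of this fragment holds if and only if all its predicates hold. So the hypothesis on $\mathcal C$ passes to sub-formulas. Predicates are handled by (S1), and conjunction is immediate.

Let $\varphi=\psi\,\lU_I\,\psi'$. Choose $d\in I^k$ such that, on $w_i$, the formula $\psi'$ holds at $t_i+d_i$ and $\psi$ holds on $[t_i,t_i+d_i]$. Take $s_\theta$ from (S2). Then $s_1\in s+I$. By induction, $v,s_1\models(\psi')^\gamma$, and $v,s_\theta\models\psi^\gamma$ for all $\theta$. By continuity the values $s_\theta$ cover $[s,s_1]$, so $v,s\models\varphi^\gamma$. The case of $\lF_I$ is the same without $\psi$.

Let $\varphi=\lG_I\psi$ and $a\in I$. Condition (S2) with $d=a\one$ shows that $(t+a\one,s+a)$ is in the simulation. By induction, $v,s+a\models\psi^\gamma$.
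\end{proof}

\subsection{Proof of Lemma~\ref{lem:steer}}\label{app:steer}

\begin{proof}
We first prove a one-step rule:
\begin{quote}
$(\ast)$\quad Let $0\leq a\leq b$ and $d\in[a,b]^k$. If $(t+d,s')$ is winning for all $s'\in s+[a,b]$, then $(t,s)$ is winning.
\end{quote}
By compactness, there are $\gamma>0$ and a finite conjunction $\psi$ of witnessing formulas such that $\psi^\gamma$ fails on $v$ on a neighborhood of $s+[a,b]$, while $\psi^{-\gamma}$ holds on $\mathcal C$ and on each $w_i$ near $t_i+d_i$. Then $\lF_I\psi$ is a witness for $(t,s)$, where $I\subseteq\Rp$ is a rational interval slightly larger than $[a,b]$. This proves $(\ast)$. Waiting is the case $a=b$.

For steering, Learner tracks a reference point by small corrections, as in the extremal shift method \cite{KS88}. Fix $\tau'>0$ with $u^+\leq\tau'\one$. For $\delta>0$, consider the positions
\[
\pos{x+\lambda u^+-\mu u^-+e,\ s+\mu\tau},\qquad
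\|e\|\leq\delta,\quad 0\leq\lambda\leq1+\delta/\tau',\quad 0\leq\mu\leq1+\delta/\tau .
\]
The positions in the hypothesis form a compact subset of the open set of winning positions. So for small $\delta$, all displayed positions with $\max(\lambda,\mu)\geq1$ are winning.

From a displayed position with $\lambda,\mu<1$, take $[a,b]=[0,\delta]$. Put $d_i=\delta$ if $e_i<0$, and $d_i=0$ otherwise. If the time of $v$ advances by $\rho\in[0,\delta]$, increase $\lambda$ by $(\delta-\rho)/\tau'$ and $\mu$ by $\rho/\tau$. The $i$-th coordinate of $\lambda u^+-\mu u^-$ changes by an amount in $[-\rho,\delta-\rho]$. The $i$-th coordinate of the offset changes by $d_i-\rho$. Hence $e_i$ changes by an amount in $[0,\delta]$ if $e_i<0$, and in $[-\delta,0]$ otherwise.

Every successor is thus again a displayed position, and the bounded quantity $\lambda\tau'+\mu\tau$ has increased by $\delta$. Backward induction with $(\ast)$ shows that all displayed positions are winning, including $\pos{x,s}$.
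\end{proof}

\section{Proofs of the upper bounds}

If $\mathcal P$ or $\mathcal N$ is empty, a constant predicate separates the sample with any margin. We assume that both are non-empty.

\subsection{Proof of Proposition~\ref{prop:tame}}\label{app:tame}

\begin{proof}
\emph{Case 1: $O$ contains two of $\neg,\wedge,\vee$, or contains $\lU$ and one of $\neg,\vee$.} Then both $\wedge$ and $\vee$ are expressible at constant cost, using \eqref{eq:until} if needed. Since the sample is separable, any $w\in\mathcal P$ and $v\in\mathcal N$ differ at some rational time $a$. If $O$ has no temporal operator, they differ at $a=0$. Choose a predicate true of $w(a)$ and false of $v(a)$. If $a>0$, prefix it with $\lF_{[a,a]}$, $\lG_{[a,a]}$ or $\top\,\lU_{[a,a]}$, whichever is available. Call the result $\varphi_{w,v}$. Then $\bigvee_w\bigwedge_v\varphi_{w,v}$ separates the sample and has size $\mathcal O(n^2)$.

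A tame set outside Case 1 does not contain $\lU$ and has at most one Boolean operator. It is therefore contained in $\{\wedge,\lG\}$, in $\{\vee,\lF\}$, or in $\{\neg,\lF,\lG\}$.

\emph{Case 2: $O\subseteq\{\wedge,\lG\}$, or dually $O\subseteq\{\vee,\lF\}$.} The operator $\lG_I$ distributes over $\wedge$, and $\lG_I\lG_{I'}\varphi\equiv\lG_{I+I'}\varphi$. So a separating formula is equivalent to a conjunction of $\STL(O)$-formulas of size at most $2$. For each negative signal, keep one conjunct that fails on it.

\emph{Case 3: $O\subseteq\{\neg,\lF,\lG\}$.} Pushing negations into the predicate gives a chain of operators $\lF_I$ and $\lG_I$ applied to a predicate. If at most one kind occurs, the chain collapses to at most one operator. Otherwise both kinds are expressible in $\STL(O)$ at constant cost, and it suffices to shorten the chain.

Extend each signal $w$ to negative times by the value $w(0)$. This does not affect truth at non-negative times. The truth set $E\subseteq\R$ of a sub-formula on a signal is a finite union of intervals. Define the \emph{count} of the sub-formula as the number of maximal intervals of $E$ and of $\R\setminus E$, summed over the sample. The count of the predicate is at most $2n$.

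The operator $\lF_{[a,b]}$ replaces $E$ by $E-[a,b]$. It moves the left ends of the maximal intervals of $E$ by $-b$ and their right ends by $-a$, and keeps them open or closed. Intervals of the complement may vanish in the process. Dually, $\lG_{[a,b]}$ moves left ends by $-a$ and right ends by $-b$, and intervals of $E$ may vanish. So the count never increases, and at most $2n$ operators decrease it.

Consider a maximal block of consecutive operators that preserve the count. No interval vanishes within it. On every signal, the block thus moves all left ends by $-\lambda$ and all right ends by $-\rho$, for the same $\lambda,\rho\geq0$. Replace it by $\lF_{[\rho,\lambda]}$ if $\rho\leq\lambda$, and by $\lG_{[\lambda,\rho]}$ otherwise. The resulting truth sets are unchanged. The new chain has at most $4n+1$ operators.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

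\begin{proof}
By duality, assume $O\subseteq\{\wedge,\lF,\lG,\lU\}$. By \eqref{eq:until}, it suffices to build a formula of $\STL(\{\wedge,\lF\})$. The translation adds at most the sub-formula $\top$, which we write as $\varepsilon\geq0$ to preserve the margin. Let $\varphi$ separate the sample with margin $\varepsilon$. Write $\mathcal P=\{w_1,\dots,w_k\}$, put $\mathcal C=\emptyset$ and $\eta=\varepsilon/(10L)$, and fix $v\in\mathcal N$.

Define the \emph{good} positions inductively. A position $(t,s)\in(\eta\mathbb N)^{k+1}$ is good if one of the following holds:
\begin{itemize}
\item[(i)] some normalized $\ell$ satisfies $\ell(w_i(t_i))>3\varepsilon/4$ for all $i$, and $\ell(v(s))<-3\varepsilon/4$;
\item[(ii)] $(t+\eta\one,s+\eta)$ is good;
\item[(iii)] for some $d\in\{0,\eta\}^k$, both $(t+d,s)$ and $(t+d,s+\eta)$ are good.
\end{itemize}
In (i), $\ell$ can be taken rational. In order of derivation, give each good position a formula $\psi$. In the three cases it is $\ell\geq0$, $\lF_{[\eta,\eta]}\psi'$ and $\lF_{[0,\eta]}(\psi'\wedge\psi'')$, where $\psi',\psi''$ are the formulas of the premises. By induction, $\psi^{-\varepsilon/2}$ holds on each $w_i$ at $t_i$, and $\psi^{\varepsilon/2}$ fails on $v$ throughout $[s,s+\eta)$. The base case uses $L\eta=\varepsilon/10$.

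Since signals are constant after $T$, we may identify positions that agree after capping all coordinates at $\eta\lceil T/\eta\rceil$. At most $(2+10LT/\varepsilon)^r$ positions remain, and each contributes at most two sub-formulas. If the origin is good for every $v\in\mathcal N$, the conjunction of the resulting formulas proves the theorem.

Suppose that the origin is not good for some $v$. Let $t$ follow any coordinatewise non-decreasing polygonal path from $0$. Along it, put
\[
\mu=\int\min_i\dot t_i,\qquad \omega=\int\big(\max_i\dot t_i-\min_i\dot t_i\big),\qquad z_i=t_i-\mu ,
\]
so that $0\leq\dot z_i\leq\dot\omega$. We maintain a grid position $(\hat t,\hat s)$ that is not good, initially the origin, and a bit $b$, initially $0$.
\begin{itemize}
\item When $\mu$ reaches a new positive multiple of $\eta$, add $\eta$ to all coordinates of $(\hat t,\hat s)$. By (ii), the result is not good.
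\item When $\omega$ reaches a new positive multiple of $\eta$, let $d_i\in\{0,\eta\}$ be the increase of $\eta\lfloor z_i/\eta\rfloor$ since the previous such event, or since the start. By (iii), we can choose $b\in\{0,1\}$ so that $(\hat t+d,\hat s+b\eta)$ is not good. Move there.
\end{itemize}
Let $s$ start at $0$ and move at speed $\dot\mu+b\dot\omega$, which is $\min_i\dot t_i$ or $\max_i\dot t_i$. At all times, $0\leq t_i-\hat t_i\leq3\eta$ and $|s-\hat s|\leq\eta$.

Let $\mathcal I$ be the set of positions $(t,s)$ reached along all such paths. Since every path can be extended, $\mathcal I$ satisfies (S2). Since (i) fails at $(\hat t,\hat s)$ for every choice of constant term, each normalized $\ell$ satisfies
\[
\min_i\ell(w_i(\hat t_i))-\ell(v(\hat s))\leq3\varepsilon/2 .
\]
At $(t,s)$, the same difference is at most $3\varepsilon/2+4L\eta<2\varepsilon$. So $\mathcal I$ is a simulation with slack $2\varepsilon$ that contains the origin. Lemma~\ref{lem:sim}, applied to $\varphi^{-\varepsilon}$, gives $v\models\varphi^{\varepsilon}$, a contradiction.
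\end{proof}

\section{Proof of Lemma~\ref{lem:traps}}\label{app:traps}

\begin{proof}
By the second sign condition, there are signs $\epsilon_{ji}\in\{-1,1\}$ such that $t-s_j\one\in X_j$ is equivalent to a system
\[
\textstyle\sum_i\theta_i\epsilon_{ji}t_i>\gamma,\qquad(\theta,\gamma)\in\Lambda_j,
\]
in which each $\theta$ is a rational probability vector. By the first sign condition, $\epsilon_{ji}$ is the same for all $i$ in the support of $\theta$. Choose a rational $T>s_J+2$ such that $\theta_iT\geq|\gamma|$ whenever $(\theta,\gamma)$ is in some $\Lambda_j$ and $\theta_i>0$. In particular, $|\gamma|\leq T$.

The signals take values in $\R^k\times\R^J$. Let $e_i$ be the $i$-th unit vector of $\R^k$, and put
\[
w_i(t_i)=\big(e_i\,;\,(\epsilon_{ji}\hat t_i)_{j}\big),\qquad
v(s)=\tfrac12\big(0\,;\,(\zeta_j(s))_j\big),
\]
where $\hat t_i=\min(t_i,T)$ and $\zeta_j(s)=3T\min(|s-s_j|,1)$. For each $j$ and each $(\theta,\gamma)\in\Lambda_j$, let
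\[
Z_{j,\theta,\gamma}=\{(-\theta\,;z)\mid -\gamma\leq z_j\leq4T,\ \text{and } 2T\leq z_{j'}\leq4T\text{ for all }j'\neq j\}.
\]
Let $\mathcal C$ be the set of vertices of all these polytopes. The bound on the number of pieces is clear.

\emph{Item 1.} By waiting, we may assume $s=s_j$. Then $t\in[0,T)^k$ satisfies the system $\Lambda_j$. Choose a rational $p\in(-T,T)^k$ close to $t$ that also satisfies it and has $\epsilon_{ji}(t_i-p_i)>0$ for all $i$. Put
\[
\ell(u\,;z)=z_j-\textstyle\sum_iu_i\epsilon_{ji}p_i .
\]
Then $\ell(v(s_j))=0$, whereas:
\begin{itemize}
\item $\ell(w_i(t_i))=\epsilon_{ji}(t_i-p_i)>0$;
\item on $Z_{j,\theta,\gamma}$, we have $\ell\geq-\gamma+\sum_i\theta_i\epsilon_{ji}p_i>0$;
\item on $Z_{j',\theta,\gamma}$ with $j'\neq j$, we have $\ell\geq2T-T>0$.
\end{itemize}
For a small rational $\delta>0$, the predicate $\ell-\delta\geq0$, once normalized, witnesses that the position is winning.

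\emph{Item 2.} Since the $s_j$ are at least $2$ apart, there is $j$ such that $\zeta_{j'}(s)=3T$ for all $j'\neq j$. By hypothesis, some $(\theta,\gamma)\in\Lambda_j$ is violated by $t+(s_j-s)\one$ or by $t$. In either case,
\[
\textstyle\sum_i\theta_i\epsilon_{ji}t_i-\gamma\leq|s-s_j| .
\]
This inequality remains true with $\hat t$ in place of $t$. That is clear if the signs on the support of $\theta$ are positive, or if $t_i\leq T$ on that support. In the remaining case, the new left-hand side is at most $-\theta_iT-\gamma\leq0$ for some $i$ in the support.

The new left-hand side is also at most $2T$, hence at most $\zeta_j(s)$. It follows that
\[
\textstyle 2v(s)-\sum_i\theta_iw_i(t_i)=\big(-\theta\,;\,(\zeta_{j'}(s)-\sum_i\theta_i\epsilon_{j'i}\hat t_i)_{j'}\big)\in Z_{j,\theta,\gamma}.
\]
So $v(s)$ is the midpoint of a convex combination of the $w_i(t_i)$ and a convex combination of points of $\mathcal C$.
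\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the sample of Section~\ref{sec:reduction}. The number $k$ and the number of inequalities depend only on the dimension and alphabet fixed in Theorem~\ref{thm:pfa}. So the dimension and the number of pieces are bounded.

\subsection{If the answer is no, there is no separating formula}

\begin{proof}
Let $\mathcal K$ be the set of vectors $y$ such that $fM_{\sigma_l}\cdots M_{\sigma_1}y\leq0$ for all words, including the empty one. It is downward closed, because $f$ and the matrices are non-negative. It is mapped into itself by each $M_\sigma$, and it contains $\pi$.

Say that a position is \emph{in the band} if $0\leq g\leq\min(h,1)$. Define the following sets of positions, where $q$ is a phase and $p$ ranges over the two other phases.
\begin{align*}
A_q:\quad&\text{in the band},\quad c\geq0,\quad \un y_q\in\mathcal K,\quad 30\,\ov a_q\geq1-s,\quad 20\,\ov a_p\geq1-s;\\
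D_q:\quad&\text{in the band},\quad \ov y_q\in\mathcal K,\quad 30\,\un a_q\geq1-t_1,\quad 20\,\un a_p\geq1-t_1;\\
A_\infty:\quad& g\geq0,\quad c\geq0,\quad\text{no guard holds},\quad f\un y_q\leq0\text{ for some }q;\\
D_\infty:\quad& g\leq\min(h,1),\quad h\geq0,\quad\text{and either }t_1\geq1\text{ or the box is not proper}.
\end{align*}
Let $\mathcal I$ be their union. The origin lies in $A_0$. By Lemma~\ref{lem:sim}, it suffices to show that $\mathcal I$ is a simulation with slack $0$.

\emph{Condition (S1).} In the band and in $A_\infty$, the offset lies in no trap. In $D_\infty$, it lies in no trap except possibly $X_1$. If it lies in $X_1$, then $t_1\geq1=s_1$, and so $t-s_1\one\notin X_1$. Item 2 of Lemma~\ref{lem:traps} now gives (S1).

\emph{Condition (S2).} Let $t$ move with velocity $d\geq0$. In the sets $A$, let $s$ move at speed $\min_id_i$, so that $x$ is non-decreasing. In the sets $D$, let it move at speed $\max_id_i$, so that $x$ is non-increasing. Both $s$ and $t_1$ are non-decreasing. Under this rule, $A_\infty$ and $D_\infty$ are never left. All conditions of $A_q$ persist until $g=\min(h,1)$, and all conditions of $D_q$ persist until $g=0$. At those moments we switch sets, as follows.

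Suppose that the position is in $A_q$ and $g=\min(h,1)$. If no guard holds, it is in $A_\infty$. If $t_1\geq1$, it is in $D_\infty$. Otherwise some guard $(q',\sigma)$ holds and $g\leq t_1<1$. Hence $h=g=t_1-s<1-s$. By (G1), $20\,\ov a_{q'}<1-s$, which forces $q'=q$. Then:
\begin{itemize}
\item by (G4), $\ov y_{q+1}\in\mathcal K$;
\item by (G2) and \eqref{eq:time}, $30\,\un a_{q+1}>c-h\geq1-t_1$;
\item by (G1) and (G3), for $p\neq q+1$,
\[
1-t_1=(1-s)-h<30\,\ov a_q-20\,\ov a_q<20\,\un a_p .
\]
\end{itemize}
So the position is in $D_{q+1}$. Moreover $h>20\,\ov a_q\geq\frac23(1-s)$, whence
\begin{equation}\label{eq:zeno}
0<1-t_1<\tfrac13(1-s).
\end{equation}

Suppose that the position is in $D_q$ and $g=0$. If $t_1\geq1$ or the box is not proper, it is in $D_\infty$. Otherwise $s=t_1<1$, so $c>0$ by \eqref{eq:time}. Since the box is proper, the conditions of $D_q$ imply those of $A_q$.

If finitely many switches occur, we have constructed the required map $s_\theta$. Otherwise the switches accumulate at some $\theta^*\leq1$. By \eqref{eq:zeno}, each passage from $A_q$ through $D_{q+1}$ to $A_{q+1}$ divides $1-s$ by at least $3$. So $s=1$ at $\theta^*$. By continuity, the position at $\theta^*$ is in the band. Hence $t_1\geq s=1$ and the position is in $D_\infty$, where it stays for the rest of the move.
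\end{proof}

\subsection{If the answer is yes, the origin is winning}

\begin{proof}
We describe rises and falls by their effect on the registers. Registers that are not mentioned stay unchanged. Every position to which we apply Lemma~\ref{lem:traps} below has $g\leq2$, $h\geq-1$, $c\leq1$, and box registers in $[-1,1]$. So its hypothesis $x\leq2\cdot\one$ is met. For such positions we have two facts.

\begin{itemize}
\item[(F1)] \emph{If $s\leq1$, $g<0$ and the box is proper, the position is winning.} This is the trap $X_1$.
\item[(F2)] \emph{If $s\leq1$, $g>h$ and some guard $(q,\sigma)$ holds, the position is winning.} Steer with the rise that brings $g$ to $2$, and the fall that lowers $c$ by $2$ in time $\tau=2$. If the rise is completed, the offset is in $X_{q,\sigma}$. If the fall is completed, it is in $X_2$. In both cases the time is at most $3=s_2$.
\end{itemize}

\emph{The run.} Append two neutral letters to an accepted word, and call the result $\sigma_0\cdots\sigma_N$. Put $z_0=\pi$ and $z_{l+1}=M_{\sigma_l}z_l-2\eta\one$. For small enough $\eta>0$,
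\[
fz_l>0\quad(N-1\leq l\leq N+1),\qquad \|z_l\|+\eta\leq7^{-l}/50\quad(0\leq l\leq N+1).
\]

\emph{Stages.} A sequence of \emph{scales} starts with $\alpha_{-2}=\alpha_{-1}=1/20$ and $\alpha_0=1/25$, and satisfies $\alpha_l/7\leq\alpha_{l+1}\leq\alpha_l$. Let $B_0$ be the initial box. Given scales up to $\alpha_j$, with $1\leq j\leq N$, let $B_j$ be the box
\[
a_l:\ [\alpha_l,1.01\,\alpha_l]\quad(j-2\leq l\leq j),\qquad
y_l:\ [z_l,z_l+\eta\one]\quad(j-1\leq l\leq j+1),
\]
where the indices of $a$ and $y$ are read modulo $3$. The description of the $a_l$ is also valid for $B_0$.

Write $\alpha=\alpha_j$. For $c\geq25\alpha$, put
\[
\beta(c)=\min\Big(\alpha,\frac{c-21\alpha}{28}\Big)\in\Big[\frac\alpha7,\alpha\Big],\qquad
\chi(c)=c-28\beta(c)=\max(c-28\alpha,\,21\alpha).
\]
Both functions are non-decreasing. For $j<N$, let $\hat B(c)$ be the smallest box containing $B_j$ and $B_{j+1}$, the latter being formed with $\alpha_{j+1}=\beta(c)$. This box can only grow when $c$ decreases.

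Every side of $\hat B(c)$ has length at most $50\alpha$. For the $a_l$, this follows from $1.01\,\alpha_{j-2}\leq1.01\cdot49\alpha$. For the $y_l$, the length is at most $1$ if $j=0$, and at most $2\cdot7^{1-j}/50$ otherwise, while $50\alpha\geq2\cdot7^{-j}$.

A position is \emph{at stage $j$}, for the given scales, if:
\begin{itemize}
\item[(a)] $c=1-s$ and $c-\max(g,0)\geq25\alpha$;
\item[(b)] $h\geq\chi(c)$;
\item[(c)] its box contains $B_j$ and is contained in $\hat B(c)$ if $j<N$, or equals $B_N$ if $j=N$.
\end{itemize}
The origin is at stage $0$. We prove by downward induction on $j$, for all sequences of scales, that every position at stage $j$ is winning.

By (F1), we may assume $g\geq0$. The \emph{descent} is the fall that lowers both $g$ and $c$ by $\tau=g+\alpha$ in time $\tau$. By (a), it ends before time $1$. By (F1), an outcome with a proper box in which the descent has lasted longer than $g$ is winning. This includes the outcomes in which the descent is completed.

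\emph{Stage $N$.} Steer with the descent and the rise that brings $h$ to $-1$. If the rise is completed, the offset is in $X_3$. So all outcomes are winning.

\emph{Stage $j<N$: enlarging the box.} Fix the scales, and suppose that some position at stage $j$ is not winning. Choose one whose time $s$ is within less than $\alpha/7$ of the supremum of the times of such positions. Let $g,c$ be its registers and put $\beta=\beta(c)$. Steer with the descent and the rise that brings $h$ down to $\chi(c)$ and enlarges the box to $\hat B(c)$.

It remains to treat the outcomes in which the rise is completed and the descent has lasted a time $b\leq g$. Their registers are
\[
g'=g-b,\qquad c'=c-b,\qquad h=\chi(c)=c-28\beta .
\]
Such an outcome is again at stage $j$, since $c'-g'=c-g$, $\chi(c')\leq\chi(c)$ and $\hat B(c)\subseteq\hat B(c')$. If $b\geq\alpha/7$, it is winning by the choice of $s$.

Assume therefore $b<\alpha/7\leq\beta$. Then
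\begin{equation}\label{eq:window}
27\beta\leq c'-h\leq28\beta ,
\end{equation}
and the guard $(j,\sigma_j)$ holds at this outcome:
\begin{itemize}
\item (G1) holds because $h\geq21\alpha>20\cdot1.01\,\alpha$;
\item (G2) holds because $\un a_{j+1}=\beta$ and $c'-h<30\beta$;
\item (G3) holds because $\un a_j,\un a_{j-1}\geq\alpha$ and $\ov a_j=1.01\,\alpha$;
\item (G4) holds because $\un y_j=z_j$ and $\ov y_{j+1}=z_{j+1}+\eta\one<M_{\sigma_j}z_j$.
\end{itemize}
If $g'>h$, the outcome is winning by (F2).

\emph{Stage $j<N$: shrinking the box.} If $g'\leq h$, steer a second time. The rise brings $g$ to $h+\beta$. The fall takes time $\tau=\beta$, lowers $c$ by $\beta$, and shrinks the box to $B_{j+1}$. This fall is allowed: each end of the box moves by at most $50\alpha\leq350\beta$, so its offset coordinate moves by at most $350\beta/400<\tau$.

Falls preserve the guard, and $1-s\geq c'-\beta>0$ in all outcomes. So if the rise is completed, (F2) applies. If the fall is completed, the new registers satisfy $g''\leq h+\beta$ and, by \eqref{eq:window}, $26\beta\leq c''-h\leq27\beta$. Together with $h\geq21\alpha\geq21\beta$, this gives
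\[
c''-\max(g'',0)\geq25\beta,\qquad h\geq\max(c''-28\beta,\,21\beta).
\]
The equality $c=1-s$ is preserved and the box is $B_{j+1}$. The outcome is thus at stage $j+1$ with $\alpha_{j+1}=\beta$, and it is winning by induction.

All outcomes of the second steering move are winning, and hence so are all outcomes of the first. The chosen position is then winning, a contradiction. This completes the induction. The origin is therefore winning, and a witnessing formula separates the sample as item 1 requires.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Up to the choice of constants, there are finitely many formulas of a given size and dimension. For each such shape, the statement that some choice of constants separates a given sample is a first-order sentence over the ordered field of reals. This sentence is decidable, and if it is true it has real algebraic witnesses \cite{Tar51}. So a computable size bound for $\STL(O)$ on a class of samples makes $\mathsf{PvLn}(O)$ decidable on that class. With Proposition~\ref{prop:tame}, this proves item 1.

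Let $O$ be one of the ten wild sets without $\vee$. By \eqref{eq:until}, $\STL(O)$ expresses every formula of $\STL(\{\wedge,\lF\})$, and it is contained in $\STL(\{\wedge,\lF,\lG,\lU\})$. The sample of Theorem~\ref{thm:lower} is therefore $\STL(O)$-separable if and only if the answer to the instance is yes. For the two other wild sets, exchange $\mathcal P$ and $\mathcal N$ and use duality. By Theorem~\ref{thm:pfa}, $\mathsf{PvLn}(O)$ is undecidable on these samples, whose dimension and number of pieces are bounded. By the first paragraph, they admit no computable size bound.
\end{proof}

\end{document}
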